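\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\HH}{\mathbf H}
\newcommand{\bh}{\mathbf h}
\newcommand{\bv}{\mathbf v}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}
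\newcommand{\pt}{\partial}
\newcommand{\vp}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Harmonic measure and the worst-case rate of the original
Douglas-Rachford algorithm on simply connected planar domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The original Douglas-Rachford algorithm solves Poisson's equation by
splitting the Laplacian into its horizontal and vertical parts. Before
discretization, this gives two affine maximally monotone operators whose sum
may have no zero, and then the strong convergence theorem of Bauschke,
Lukens and Moursi does not apply.

We show that, on a bounded simply connected planar domain and with a fixed
step size, the shadow sequence still converges in $L^2$ to the weak
solution. The critical exponent for this class of domains is $\tau_*/2$,
where $\tau_*$ is the least correlation dimension of harmonic measure. The
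error is $O(n^{-\theta})$ for every $\theta<\tau_*/2$, and on one domain this
estimate fails for every $\theta>\tau_*/2$, every starting point and every
nonzero nonnegative right-hand side. Published bounds for conformal maps give
$0.356<\tau_*/2<0.469$. On a nonconvex polygon with largest angle
$\vartheta$, the sharp rate from the starting point $0$ is
$n^{-\pi/\vartheta}$. The lower bounds also restrict mesh-independent
estimates for the five-point scheme.
\end{abstract}

\section{Introduction}

Our standing assumption is that
\[
\boxed{\ \Omega\text{ is a nonempty bounded open subset of }\RR^2
\text{ and }X=L^2(\Omega;\RR),\ }
\]
and we write $\innp{\cdot,\cdot}$ and $\norm{\cdot}$ for the $L^2$ inner
product and norm. Given $f\in X$, Poisson's problem is to
\begin{equation}\label{e:poisson}
\text{find $u\in H^1_0(\Omega)$ such that $-\Delta u=f$.}
\end{equation}
A \emph{chord} is a component of the intersection of $\Omega$ with a line.
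Let $A=-\pt_1^2$ and $B=-\pt_2^2$, with zero boundary values at the ends of
each horizontal, respectively vertical, chord. The method of Douglas and
Rachford \cite{DR}, in the form due to Lions and Mercier \cite{LM}, starts
from $z_0\in X$ and generates
\begin{equation}\label{e:DR}
x_n=J_Az_n,\qquad z_{n+1}=z_n-x_n+J_B(2x_n-z_n+f),
\end{equation}
where $J_A=(\Id+A)^{-1}$. Each step solves only two-point boundary value
problems. One calls $(x_n)$ the \emph{shadow sequence}.

Bauschke, Lukens and Moursi \cite[Theorem~5.1]{BLM} proved that the algorithm
converges strongly for any two affine maximally monotone operators whose sum
has a zero, and linearly in finite dimensions. Their appendix treats
\eqref{e:poisson} on a square grid. For nonlinear operators, strong
convergence is known to fail \cite{BC,BLW}. We ask instead how much can be
proved for the affine problem \eqref{e:poisson} itself, without the grid and
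on a general domain. The difficulty is that $\pt_1^2u$ need not lie in $X$.
In that case neither $Ax+Bx=f$ nor its Attouch-Th\'era dual \cite{AT} has a
solution.

The answer comes from geometric function theory. Let $\beta_*$ be the
universal integral means spectrum of bounded univalent functions (see
\eqref{e:beta}), and define $\tau_*$ by
\begin{equation}\label{e:taustar}
\tau_*+\beta_*(-\tau_*)=1.
\end{equation}
We prove that $\norm{x_n-u}=O(n^{-\theta})$ on \emph{every} bounded simply
connected domain if $\theta<\tau_*/2$. We also construct \emph{one} such
domain on which this estimate fails for all $\theta>\tau_*/2$, all $z_0$ and
all nonzero $f\ge0$. Known bounds on $\beta_*(-1)$ yield
$0.356<\tau_*/2<0.469$. Thus the rate $O(n^{-1/2})$, which we obtain on
Lipschitz domains, does not extend to simply connected ones. We do not
determine the numerical value of $\tau_*$, and we leave the endpoint
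$\theta=\tau_*/2$ undecided.

We know of no earlier rate, upper or lower, for \eqref{e:DR} when $Ax+Bx=f$
is unsolvable. The general rates of Davis and Yin \cite{DY} assume a fixed
point, and their slow examples use operators designed for the purpose; here
only the domain and the data vary. The convergence theorems of \cite{BM,MS}
assume that the so-called normal problem is solvable. Ryu, Liu and Yin
\cite{RLY} dispense with dual solutions, but work in finite dimensions.
Classical work on alternating direction methods outside rectangles includes
\cite{BV,Gu}. The appearance of a form sum as the limit of a splitting is
familiar from Kato's product formula \cite{Kato}. The nearest precedent for
our exponent is in physics: Halsey and Leibig \cite{HL} argued that the
impedance of a rough electrode is governed by the correlations of harmonic
measure. The relation between dimension spectra of harmonic measure and
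integral means is developed by Makarov \cite{Mak}; we prove the special case
that we need.

Section~\ref{s:aux} gathers tools from complex analysis and potential theory.
In Section~\ref{s:iter} we compare \eqref{e:DR} with a proximal point
iteration, which reduces the error to a quantity attached to the dual
problem. Section~\ref{s:dual} estimates this quantity by harmonic measure,
and Section~\ref{s:extremal} constructs the extremal domain. The main results
(Theorems~\ref{t:each} and~\ref{t:main}) are in Section~\ref{s:main}.
Section~\ref{s:ex} treats convex, Lipschitz and polygonal domains, and gives
a multiply connected domain on which the limit is wrong. The Appendix
transfers the lower bounds to the five-point scheme.

We identify $\RR^2$ with $\CC$, write $\DD$ for the unit disc and $\sigma$
for normalized arc length on $\pt\DD$, and extend functions on $\Omega$ by
zero. The constant in $a\lesssim b$ depends at most on an upper bound for
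$\diam\Omega$ and on the exponent under discussion; $a\asymp b$ means
$a\lesssim b\lesssim a$. Constants in $O(\cdot)$ may depend on all the data.
This notation refers to $n\to\infty$ or to $r,s\downarrow0$.

\section{Auxiliary results}\label{s:aux}

We start with a tool for estimating Taylor coefficients.

\begin{fact}\label{f:transfer}
Let $\rho>1$, let $\alpha\in\{0,\frac12\}$, and let $F$ be a holomorphic
function on
\[
\Delta_\rho=\{w\in\CC : |w|<\rho,\ w\ne1,\ |\arg(1-w)|<3\pi/4\}
\]
with values in a complex Hilbert space. Suppose that
$\norm{F(w)}\le|1-w|^{-\alpha}$. Then, for $n\ge1$, the $n$th Taylor
coefficient of $F$ at $0$ has norm at most $c\,n^{\alpha-1}$, where $c$
depends only on $\rho$.
\end{fact}
\begin{proof}
This is the transfer theorem of \cite{FO}. Apply Cauchy's formula on the
contour made of an arc about $1$ with radius of order $1/n$, two segments on
which $\arg(1-w)=\pm2\pi/3$, and an arc of $|w|=(1+\rho)/2$. On the segments,
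$|w|\ge1+|1-w|/2$.
\end{proof}

For a compactly supported finite positive measure $\mu$ on $\RR^2$, set
\[
\cC(\mu,r)=(\mu\otimes\mu)\{(y,y'):|y-y'|\le r\},\qquad
I_\tau(\mu)=\iint\frac{d\mu(y)\,d\mu(y')}{|y-y'|^\tau}.
\]
The (lower) \emph{correlation dimension} of $\mu$ is
$\dim_2\mu=\sup\{\tau\ge0:\cC(\mu,r)=O(r^\tau)\}$. Using the unitary Fourier
transform, and allowing $\mu$ to be signed, we also set
\[
Y(\mu,r)=\int_{\RR^2}\frac{|\widehat\mu(\xi)|^2}{|\xi|^2+r^{-2}}\,d\xi.
\]
Let $\mathcal S_r$ be the partition of $\RR^2$ into half-open grid squares of
side $r$. The square concentric with $S$ and three times as wide is denoted
by $3S$.

\begin{lem}\label{l:energy}
Let $\mu$ be positive as above, and let $r,\tau>0$. Then:
\begin{enumerate}
\item\label{l:energy:i} $\cC(\mu,r)\asymp\sum_{S\in\mathcal S_r}\mu(S)^2$.
\item\label{l:energy:ii} $\cC(\mu,r)\le r^\tau I_\tau(\mu)$, and
$I_\tau(\mu)<\infty$ if $\tau<\dim_2\mu$.
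\item\label{l:energy:iii} $\cC(\mu,r)\lesssim Y(\mu,r)$. If
$\cC(\mu,\rho)\le c\rho^\tau$ for all $\rho>0$, then
$Y(\mu,r)\lesssim cr^\tau$.
\end{enumerate}
\end{lem}
\begin{proof}
\ref{l:energy:i}: Points at distance at most $r$ lie in equal or adjacent
squares, and every square is the union of four sets of diameter at most $r$.
\ref{l:energy:ii}: The first claim is clear. For the second, sum over dyadic
distances.
\ref{l:energy:iii}: The kernel of $(r^{-2}-\Delta)^{-1}$ on $\RR^2$ is
$K_0(|y-y'|/r)/(2\pi)$, where $K_0$ is the modified Bessel function. Hence
\[
Y(\mu,r)=\frac1{2\pi}\int_0^\infty\big(-K_0'(t)\big)\,\cC(\mu,rt)\,dt.
\]
The function $-K_0'$ is positive, is of order $1/t$ near $0$, and decays
exponentially. Both claims follow.
\end{proof}

A simply connected domain is understood to be connected. For such $\Omega$,
let $\omega_p$ be harmonic measure with pole $p$, let $G$ be the Green
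function of $-\Delta$, and set $d(p)=\dist(p,\pt\Omega)$.

\begin{fact}\label{f:hm}
Suppose that $\Omega$ is simply connected, and let $\Phi\colon\DD\to\Omega$
be conformal. Then:
\begin{enumerate}
\item\label{f:hm:i} $\omega_{\Phi(0)}$ is the image of $\sigma$ under the
radial limits of $\Phi$, and $d(\Phi(\zeta))\asymp(1-|\zeta|)|\Phi'(\zeta)|$.
\item\label{f:hm:ii} If $\eta\in C_c^\infty(\RR^2)$, then
$p\mapsto\int\eta\,d\omega_p$ is the harmonic function in
$\eta+H_0^1(\Omega)$.
\item\label{f:hm:iii} $G(p,q)\lesssim\omega_p(\ball(q;2d(q)))$ whenever
$|p-q|\ge d(q)/2$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:hm:i}: See \cite{GM,Pom}.
\ref{f:hm:ii}: This is the agreement of the Perron and variational solutions;
see \cite[Chapter~9]{HKM}.
\ref{f:hm:iii}: On the circle $|p-q|=d(q)/2$, the left side is bounded above
by Koebe's theorems. The right side is bounded below there by Beurling's
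projection theorem and Harnack's inequality (see \cite{GM}). Now use the
maximum principle in $p$.
\end{proof}

By Harnack's inequality, $\dim_2\omega_p$ does not depend on $p$. We denote
it by $\tau(\Omega)$. For a bounded univalent function $\Phi$ on $\DD$ and
$t\in\RR$, set
\begin{equation}\label{e:beta}
\beta_\Phi(t)=\limsup_{\rho\uparrow1}
\frac{\log\int|\Phi'(\rho\zeta)|^t\,d\sigma(\zeta)}{\log(1/(1-\rho))},
\qquad \beta_*(t)=\sup_\Phi\beta_\Phi(t).
\end{equation}

\begin{fact}\label{f:beta}
$0.127\le\beta_*(-1)\le0.403$.
\end{fact}
\begin{proof}
The lower bound is due to Kayumov \cite{Kay}, and the upper bound to
Hedenmalm and Shimorin \cite{HS}.
\end{proof}

\begin{lem}\label{l:tau}
The equations $\tau+\beta_\Phi(-\tau)=1$ and $\tau+\beta_*(-\tau)=1$ have
unique nonnegative solutions $\tau_\Phi$ and $\tau_*$. Moreover,
$\tau_*=\inf_\Phi\tau_\Phi$ and $0.356<\tau_*/2<0.469$.
\end{lem}
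\begin{proof}
Let $\beta\in\{\beta_\Phi,\beta_*\}$. Then $\beta(0)=0$, $\beta$ is convex by
H\"older's inequality, and $\beta\ge0$ because $|\Phi'|^t$ is subharmonic.
The distortion theorem gives
$|\Phi'(\zeta)|\ge|\Phi'(0)|(1-|\zeta|)/8$. Consequently,
\[
0\le\beta(-\tau')-\beta(-\tau)\le\tau'-\tau\qquad(0\le\tau\le\tau').
\]
Thus $\tau+\beta(-\tau)$ is continuous and strictly increasing. This gives
the unique roots, which lie in $]0,1]$, and the formula for the infimum.
Finally,
\[
1-\tau_*=\beta_*(-\tau_*)\le\tau_*\beta_*(-1)
\quad\text{and}\quad
\beta_*(-1)\le\beta_*(-\tau_*)+1-\tau_*=2(1-\tau_*).
\]
By Fact~\ref{f:beta}, $1/1.403\le\tau_*\le0.9365$.
\end{proof}

\section{Iterating without a fixed point}\label{s:iter}

No further assumption on $\Omega$ is needed in this section. Let $V_1$
consist of those $\vp\in X$ such that $\pt_1\vp\in X$ and, for almost every
horizontal line $\ell$, the restriction of $\vp$ to $\Omega\cap\ell$ lies in
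$H_0^1(\Omega\cap\ell)$. Define $V_2$ in the same way with $\pt_2$ and
vertical lines. Since $\norm{\vp}\le\diam\Omega\,\norm{\pt_j\vp}$ on $V_j$,
the form $\innp{\pt_j\cdot,\pt_j\cdot}$ makes $V_j$ a Hilbert space that is
densely embedded in $X$. The self-adjoint operators associated with these
two forms are $A$ and $B$. They are maximally monotone and have bounded
inverses, and \eqref{e:DR} is the Douglas-Rachford iteration for the pair
$(A,B-f)$.

Let $u_f\in V_1\cap V_2$ be the unique solution of
\begin{equation}\label{e:weak}
(\forall\vp\in V_1\cap V_2)\quad
\innp{\pt_1u_f,\pt_1\vp}+\innp{\pt_2u_f,\pt_2\vp}=\innp{f,\vp}.
\end{equation}
Set $\HH=V_1\times V_2$, let $\pi_1,\pi_2\colon\HH\to X$ be the coordinate
maps, and set
\[
\Gamma=\pi_1-\pi_2,\qquad N=\Gamma^*\Gamma,\qquad M=\Gamma\Gamma^*,\qquad
\bh_f=(u_f,\,u_f-B^{-1}f)\in\HH.
\]
Then $\Gamma^*k=(A^{-1}k,-B^{-1}k)$, so $M=A^{-1}+B^{-1}$. Moreover,
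$\Gamma\bh_f=B^{-1}f$, $\norm{\bh_f}_\HH\lesssim\norm f$, and
\begin{equation}\label{e:h}
\innp{\bh_f,(\vp,\psi)}_\HH=
\innp{\pt_1u_f,\pt_1\vp}+\innp{\pt_2u_f,\pt_2\psi}-\innp{f,\psi}.
\end{equation}
By \eqref{e:weak}, $\bh_f\perp\ker\Gamma$. The Attouch-Th\'era dual problem
for $(A,B-f)$ is $Mk=B^{-1}f$; equivalently, $\Gamma^*k=\bh_f$.

\begin{thm}\label{t:compare}
For every $n\ge1$,
\[
\norm{x_n-u_f+\pi_1J_N^n\bh_f}\lesssim
\frac{\norm f}{n}+\frac{\norm{z_0}}{\sqrt n}.
\]
In particular, $x_n\to u_f$.
\end{thm}
\begin{proof}
Set $k_n=z_n-x_n=Ax_n$ and $y_n=J_B(x_n-k_n+f)$. By \eqref{e:DR},
$y_n=x_{n+1}+k_{n+1}-k_n$, and hence $By_n=f+x_n-x_{n+1}-k_{n+1}$. Applying
$B^{-1}$ gives
\begin{equation}\label{e:rec}
k_{n+1}-k_n+Mk_{n+1}=B^{-1}(f+x_n-x_{n+1}).
\end{equation}
Complexify all spaces, write $s=1-w$, and set
\[
x(w)=\sum_{n\ge0}x_nw^n,\qquad W(s)=A^{-1}(s+M)^{-1}B^{-1},\qquad
F(w)=x(w)-\frac ws\,W(s)f.
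\]
We will apply Fact~\ref{f:transfer} to $F$.

Since $A^{-1}=\pi_1\Gamma^*$ and $B^{-1}f=\Gamma\bh_f$, we have
\begin{equation}\label{e:W}
W(s)f=\pi_1N(s+N)^{-1}\bh_f=u_f-s\,\pi_1(s+N)^{-1}\bh_f.
\end{equation}
Also $w(s+N)^{-1}=\sum_{n\ge1}w^nJ_N^n$ for $|w|<1$. Thus the vector to be
estimated is the $n$th Taylor coefficient of $F$. If $|\arg s|<3\pi/4$ and
$\lambda\ge0$, then $|s+\lambda|\asymp|s|+\lambda$. In this sector the
spectral theorem therefore gives
\begin{equation}\label{e:sector}
\norm{W(s)}\lesssim1,\qquad
\norm{A^{-1}(s+M)^{-1}}\lesssim
\sup_{\lambda\ge0}\frac{\sqrt\lambda}{|s+\lambda|}\lesssim|s|^{-1/2}.
\end{equation}

Next, $z_{n+1}=\frac12(\Id+R)z_n+J_Bf$, where $R=(2J_B-\Id)(2J_A-\Id)$ is
linear and nonexpansive. So the series $x(w)$ converges for $|w|<1$, and
\begin{equation}\label{e:far}
x(w)=2J_A\big((2-w)\Id-wR\big)^{-1}\Big(z_0+\frac wsJ_Bf\Big).
\end{equation}
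Because $|2-w|^2-|w|^2=4\re s$, this formula continues $x$, and hence $F$, to
the half-plane $\re s>0$.

Now multiply \eqref{e:rec} by $w^{n+1}$ and sum over $n$. For $|w|<1$ this
yields
\[
(s+M)\sum_{n\ge0}k_nw^n=z_0+B^{-1}\Big(z_0+\frac wsf-s\,x(w)\Big).
\]
Applying $A^{-1}(s+M)^{-1}$ and rearranging, we obtain
\begin{equation}\label{e:near}
(\Id+sW(s))F(w)=-wW(s)^2f+W(s)z_0+A^{-1}(s+M)^{-1}z_0.
\end{equation}
By \eqref{e:sector}, there is $s_0\asymp1$ such that $\norm{sW(s)}\le\frac12$
when $|s|<s_0$ and $|\arg s|<3\pi/4$. Hence \eqref{e:near} continues $F$ to
this truncated sector, where
\begin{equation}\label{e:F}
\norm{F(w)}\lesssim\norm f+|s|^{-1/2}\norm{z_0}.
\end{equation}
The two continuations agree on the half-disc where both are defined. Set
$\rho^2=1+s_0^2/2$. If $w\in\Delta_\rho$ and $|s|\ge s_0$, then
$2\re s=1+|s|^2-|w|^2>s_0^2/2$, so \eqref{e:F} follows from \eqref{e:sector}
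and \eqref{e:far}. Thus \eqref{e:F} holds throughout $\Delta_\rho$. As $F$ is
linear in $(f,z_0)$, we may apply Fact~\ref{f:transfer} to the two
contributions separately, and the estimate follows. Finally,
$J_N^n\bh_f\to0$ because $\bh_f\perp\ker N$.
\end{proof}

The next quantity measures how nearly solvable the dual problem is. For
$s>0$, set
\begin{equation}\label{e:e}
\begin{aligned}
e_f(s)=\innp{s(s+N)^{-1}\bh_f,\bh_f}_\HH
&=\min_{k\in X}\big(\norm{\bh_f-\Gamma^*k}_\HH^2+s\norm k^2\big)\\
&=\sup_{\bv\in\HH\smallsetminus\{0\}}
\frac{\innp{\bh_f,\bv}_\HH^2}{\norm{\bv}_\HH^2+s^{-1}\norm{\Gamma\bv}^2},
\end{aligned}
\end{equation}
and set $E_f(s)=e_f(s)+s\norm f^2$.

\begin{cor}\label{c:rates}
Let $g\in X$ and $n\ge1$. Then:
\begin{enumerate}
\item\label{c:rates:i}
$|\innp{g,x_n-u_f}|\lesssim\sqrt{E_f(1/n)E_g(1/n)}+n^{-1/2}\norm g\norm{z_0}$.
\item\label{c:rates:ii} If $0<\theta\le\frac12$ and
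$\innp{f,x_n-u_f}=O(n^{-\theta})$, then $E_f(s)=O(s^\theta)$.
\item\label{c:rates:iii} Suppose that $z_0=0$, that $0<\theta<1$, and that
$s^{-\theta}E_f(s)$ stays between two positive constants as $s\downarrow0$.
Then $\liminf n^\theta\innp{f,x_n-u_f}>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Set $\bv_n=J_N^n\bh_f$ and $\varepsilon_n(f)=\innp{\bh_f,\bv_n}_\HH$. The
sequence $(\varepsilon_n(f))$ is nonnegative and nonincreasing. The spectral
theorem and the inequality $(1+\lambda)^n\ge1+n\lambda$ give, for $0<s<1$,
\begin{equation}\label{e:eps}
\varepsilon_n(f)\le e_f(1/n),\qquad
\norm{\Gamma\bv_n}^2\le\frac{\varepsilon_n(f)}n,\qquad
e_f(s)=s\sum_{m\ge1}(1-s)^{m-1}\varepsilon_m(f).
\end{equation}
Since $\bv_n\perp\ker\Gamma\ni(u_g,u_g)$, we have
$\innp{\bh_g,\bv_n}_\HH=-\innp{g,\pi_2\bv_n}$. Therefore
\begin{equation}\label{e:pair}
-\innp{g,\pi_1\bv_n}=\innp{\bh_g,J_N^n\bh_f}_\HH-\innp{g,\Gamma\bv_n}.
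\end{equation}

\ref{c:rates:i}: The first term on the right of \eqref{e:pair} is at most
$\sqrt{\varepsilon_n(f)\varepsilon_n(g)}$ in modulus. Combine this with
\eqref{e:eps} and Theorem~\ref{t:compare}.

\ref{c:rates:ii}: Take $g=f$ in \eqref{e:pair}. By \eqref{e:eps}, the right
side is at least $\frac12\varepsilon_n(f)-\norm f^2/(2n)$. Hence
Theorem~\ref{t:compare} provides a constant $c$ such that
\begin{equation}\label{e:lower}
\innp{f,x_n-u_f}\ge\tfrac12\varepsilon_n(f)
-c\big(n^{-1}\norm f^2+n^{-1/2}\norm f\norm{z_0}\big).
\end{equation}
Thus $\varepsilon_n(f)=O(n^{-\theta})$, and the series in \eqref{e:eps} gives
the claim.

\ref{c:rates:iii}: By \eqref{e:eps}, there are $c_1,c_2>0$ such that, for all
small $s$ and all $n$,
\[
c_1s^\theta\le e_f(s)\le s\sum_{m\le n}\varepsilon_m(f)+\varepsilon_n(f)
\le c_2sn^{1-\theta}+\varepsilon_n(f).
\]
Take $s=\delta/n$, where $\delta>0$ is so small that
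$c_1\delta^\theta>c_2\delta$, and use \eqref{e:lower}.
\end{proof}

\section{The dual problem and harmonic measure}\label{s:dual}

From here to the end of Section~\ref{s:main}, we suppose that
\[
\boxed{\ \Omega\text{ is a bounded simply connected domain.}\ }
\]
Our first result says that a function in $V_1$ which is close to a function
in $V_2$ is also close to a function in $H_0^1(\Omega)$.

\begin{lem}\label{l:merge}
Let $(\vp,\psi)\in\HH$ and $r>0$. Then there is $\chi\in C_c^\infty(\Omega)$
such that
\[
\norm{\nabla\chi}^2+r^{-2}\norm{\chi-\vp}^2\lesssim
\norm{\pt_1\vp}^2+\norm{\pt_2\psi}^2+r^{-2}\norm{\vp-\psi}^2.
\]
Consequently, $V_1\cap V_2=H_0^1(\Omega)$, and $u_f$ is the solution $u$ of
\eqref{e:poisson}.
\end{lem}
\begin{proof}
For $i\in\mathbb Z^2$, let $S_i'$ and $S_i$ be the closed squares centred at
$ri$ with sides $2r$ and $4r$. Choose a smooth partition of unity $(\eta_i)$
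with $\eta_i$ supported in $S_i'$ and $|\nabla\eta_i|\lesssim1/r$. Set
\[
a_i^2=\int_{S_i}\big(|\pt_1\vp|^2+|\pt_2\psi|^2+r^{-2}|\vp-\psi|^2\big).
\]
Let $P_1$ and $P_2$ be the projectors in $L^2(S_i)$ that average over the
first and the second variable. Then $c_i=P_1P_2\psi$ is a constant, and
\[
\vp-c_i=(\vp-P_1\vp)+P_1(\vp-\psi)+P_1(\psi-P_2\psi).
\]
The one-dimensional Poincar\'e inequality gives
\begin{equation}\label{e:local}
\norm{\vp-c_i}_{L^2(S_i)}+\norm{\psi-c_i}_{L^2(S_i)}\lesssim ra_i.
\end{equation}

Suppose that $S_i'$ contains a point $y\notin\Omega$. The complement of
$\Omega$ in the Riemann sphere is a continuum. It therefore contains a
continuum in $S_i$ joining $y$ to the boundary of the square of side $2r$
centred at $y$. One of the two coordinate projections of this continuum
contains an interval of length $r$. Hence there is a horizontal or vertical
strip $S\subseteq S_i$, of size $4r\times r$, all of whose long segments meet
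$\RR^2\smallsetminus\Omega$. In the horizontal case, $\vp$ has a zero on
almost every such segment, so $\norm\vp_{L^2(S)}\le4ra_i$. In the vertical
case the same holds for $\psi$. In both cases, \eqref{e:local} implies
$|c_i|\lesssim a_i$. For these $i$, we may thus replace $c_i$ by $0$ and keep
\eqref{e:local}.

Now $\chi=\sum_ic_i\eta_i$ belongs to $C_c^\infty(\Omega)$. We have
$\chi-\vp=\sum_i(c_i-\vp)\eta_i$ and
$\nabla\chi=\sum_i(c_i-\vp)\nabla\eta_i$, so the estimate follows from
\eqref{e:local} and bounded overlap. If $\vp=\psi$ and $r\downarrow0$, then
$\chi$ stays bounded in $H_0^1(\Omega)$ and tends to $\vp$ in $X$. Hence
$V_1\cap V_2\subseteq H_0^1(\Omega)$. The reverse inclusion is clear.
\end{proof}

For $j\in\{1,2\}$ and $r>0$, set
\[
\norm\vp_{j,r}^2=\norm{\pt_j\vp}^2+r^{-2}\norm\vp^2,\qquad
m_j(r)=\sup\{\innp{\pt_ju,\pt_j\vp}:\vp\in V_j,\ \norm\vp_{j,r}\le1\}.
\]

\begin{prop}\label{p:moduli}
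For every $r>0$, we have $E_f(r^2)\asymp m_1(r)^2+m_2(r)^2+r^2\norm f^2$.
\end{prop}
\begin{proof}
Use \eqref{e:h} in the supremum in \eqref{e:e}. The choices $\bv=(\vp,0)$ and
$\bv=(0,\psi)$ show that $m_j(r)\le\sqrt{e_f(r^2)}+r\norm f$. Conversely,
suppose that $\bv=(\vp,\psi)$ satisfies
$\norm\bv_\HH^2+r^{-2}\norm{\Gamma\bv}^2\le1$, and take $\chi$ from
Lemma~\ref{l:merge}. Then
$\norm{\vp-\chi}_{1,r}+\norm{\psi-\chi}_{2,r}\lesssim1$. Since
$\bh_f\perp(\chi,\chi)$,
\[
|\innp{\bh_f,\bv}_\HH|=|\innp{\bh_f,(\vp-\chi,\psi-\chi)}_\HH|
\lesssim m_1(r)+m_2(r)+r\norm f.\qedhere
\]
\end{proof}

We next remove the boundary conditions from the test functions. Define
$\widetilde m_j(r)$ like $m_j(r)$, but with the supremum over all
$\vp\in L^2(\RR^2)$ such that $\pt_j\vp\in L^2(\RR^2)$, and with norms taken
on $\RR^2$.

\begin{lem}\label{l:chords}
For $j\in\{1,2\}$ and $r>0$,
\[
m_j(r)\le\widetilde m_j(r)\lesssim\sum_{i\ge0}2^{-i/2}m_j(2^ir).
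\]
\end{lem}
\begin{proof}
The first inequality follows by zero extension. For the second, let $j=1$. By
density it suffices to consider $\vp\in C_c^\infty(\RR^2)$. On a horizontal
chord $I={]a,b[}$ of length $l$, define
\[
(H_\rho\vp)(t)=\vp(a)\Big(1-\frac{t-a}{\min\{\rho,l\}}\Big)_+
+\vp(b)\Big(1-\frac{b-t}{\min\{\rho,l\}}\Big)_+.
\]
This sum of two ramps agrees with $\vp$ at $a$ and $b$, and is affine if
$\rho\ge l$. It is Borel on $\Omega$, because the ends of the chord through a
point are semicontinuous functions of that point. On $\Omega$, set
\[
\vp_0=\vp-H_r\vp,\qquad \vp_i=H_{2^{i-1}r}\vp-H_{2^ir}\vp\quad(i\ge1).
\]
These functions vanish at the ends of each chord. We claim that
\begin{equation}\label{e:ramps}
\int_I\big(|\vp_i'|^2+(2^ir)^{-2}|\vp_i|^2\big)\lesssim2^{-i}Q_I,
\quad\text{where }Q_I=\int_I\big(|\vp'|^2+r^{-2}|\vp|^2\big).
\end{equation}
If $l\le r$, then $\vp_i=0$ on $I$ for $i\ge1$, while $\vp_0'$ is $\vp'$
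minus its mean. So \eqref{e:ramps} follows from Poincar\'e's inequality. Now
let $l>r$. The trace inequality gives $|\vp(a)|^2+|\vp(b)|^2\lesssim rQ_I$.
Moreover, $\vp_i=0$ on $I$ unless $l>2^{i-1}r$, in which case the widths of
the ramps in $\vp_i$ lie in $[2^{i-1}r,2^ir]$. For such a ramp of height $1$,
the integral on the left of \eqref{e:ramps} is $\lesssim(2^ir)^{-1}$. This
proves the claim.

Summing over chords and integrating over lines, we see that $\vp_i\in V_1$
and $\norm{\vp_i}_{1,2^ir}\lesssim2^{-i/2}\norm\vp_{1,r}$. Only finitely many
$\vp_i$ are nonzero, and $\vp-\sum_i\vp_i$ is affine on each chord. On almost
every line, $\pt_1u$ has integral zero over each chord and vanishes almost
everywhere off the chords. Hence
$\innp{\pt_1u,\pt_1\vp}=\sum_i\innp{\pt_1u,\pt_1\vp_i}$, and the result
follows. The case $j=2$ is the same.
\end{proof}

Let $\omega_f=\int_\Omega f(p)\,\omega_p\,dp$ be the measure obtained by
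sweeping $f$ onto $\pt\Omega$.

\begin{thm}\label{t:dual}
Let $0<\tau<1$. Then:
\begin{enumerate}
\item\label{t:dual:i} If $\cC(\omega_{|f|},r)\le cr^\tau$ for all $r>0$, then
$E_f(s)\lesssim(c+\norm f^2)s^{\tau/2}$ for $0<s\le1$.
\item\label{t:dual:ii} If $f\ge0$ and $E_f(s)=O(s^{\tau/2})$, then
$\cC(\omega_f,r)=O(r^\tau)$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\eta\in C_c^\infty(\RR^2)$, and let $\widetilde\eta$ be the harmonic
function in Fact~\ref{f:hm}\ref{f:hm:ii}. Then
\begin{equation}\label{e:sweep}
\int_\Omega\nabla u\cdot\nabla\eta
=\int_\Omega\nabla u\cdot\nabla(\eta-\widetilde\eta)
=\int_\Omega f\eta-\int\eta\,d\omega_f.
\end{equation}
Thus $-\Delta u=f-\omega_f$ on $\RR^2$. By Plancherel's theorem,
\[
\widetilde m_1(r)^2+\widetilde m_2(r)^2
=\int\sum_{j=1}^2\frac{\xi_j^4\,|\widehat u|^2}{\xi_j^2+r^{-2}}\,d\xi
\asymp\int\frac{|\xi|^4|\widehat u|^2}{|\xi|^2+r^{-2}}\,d\xi
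=\int\frac{|\widehat f-\widehat{\omega_f}|^2}{|\xi|^2+r^{-2}}\,d\xi.
\]
Since $\int|\widehat f|^2/(|\xi|^2+r^{-2})\,d\xi\le r^2\norm f^2$, we obtain
\begin{equation}\label{e:Y}
\widetilde m_1(r)^2+\widetilde m_2(r)^2+r^2\norm f^2
\asymp Y(\omega_f,r)+r^2\norm f^2.
\end{equation}

\ref{t:dual:i}: Lemma~\ref{l:energy}\ref{l:energy:iii}, applied to
$\omega_{f_+}$ and $\omega_{f_-}$, gives $Y(\omega_f,r)\lesssim cr^\tau$.
Combine \eqref{e:Y}, the inequality $m_j\le\widetilde m_j$, and
Proposition~\ref{p:moduli}.

\ref{t:dual:ii}: By Proposition~\ref{p:moduli} and the bound
$m_j\le\norm{\nabla u}$, the function $r^{-\tau/2}m_j(r)$ is bounded on
$]0,\infty[$. As $\tau<1$, Lemma~\ref{l:chords} gives
$\widetilde m_j(r)=O(r^{\tau/2})$. Now apply \eqref{e:Y} and
Lemma~\ref{l:energy}\ref{l:energy:iii}.
\end{proof}

\section{A domain of least correlation dimension}\label{s:extremal}

The first lemma belongs to the multifractal theory of harmonic measure
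\cite{Mak}. We include a direct proof.

\begin{lem}\label{l:dim}
If $\Phi\colon\DD\to\Omega$ is conformal, then $\tau(\Omega)=\tau_\Phi$.
Hence $\tau_*$ is the infimum of $\tau(\Omega)$ over all bounded simply
connected domains.
\end{lem}
\begin{proof}
Set $p=\Phi(0)$, $g=G(p,\cdot)$ and $\Omega'=\Phi(\{\frac12<|\zeta|<1\})$.
Then $g(\Phi(\zeta))=-\frac1{2\pi}\log|\zeta|$. By
Fact~\ref{f:hm}\ref{f:hm:i}, $|\nabla g|\asymp g/d$ on $\Omega'$ and, for
$\tau>0$,
\[
\Lambda(\tau):=\int_{\Omega'}d^{-\tau}|\nabla g|^2\asymp
\int_{1/2}^1(1-\rho)^{-\tau}\int|\Phi'(\rho\zeta)|^{-\tau}
\,d\sigma(\zeta)\,d\rho.
\]
The inner integral is nondecreasing in $\rho$. Thus $\Lambda(\tau)$ is finite
if $\tau<\tau_\Phi$ and infinite if $\tau>\tau_\Phi$.

Let $r$ be small, and let $S\in\mathcal S_r$ meet $\pt\Omega$. Choose a
smooth $\eta\ge0$ supported in $3S$, with $\eta=1$ on $S$ and
$|\nabla\eta|\lesssim1/r$. Apply \eqref{e:sweep} to a fixed radial
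probability density supported near $p$. Its swept measure is $\omega_p$, and
its potential equals $g$ near $\pt\Omega$. This gives
$\omega_p(S)\le-\int_\Omega\nabla g\cdot\nabla\eta
\lesssim\norm{\nabla g}_{L^2(3S\cap\Omega)}$. Summing the squares,
\[
\cC(\omega_p,r)\lesssim\int_{\{d\le5r\}}|\nabla g|^2
\lesssim r^\tau\Lambda(\tau).
\]
So $\tau(\Omega)\ge\tau_\Phi$. Conversely, for small $r$,
Fact~\ref{f:hm}\ref{f:hm:iii} and Fubini's theorem give
\[
\int_{\{r/2<d\le r\}}|\nabla g|^2\lesssim
r^{-2}\int_{\RR^2}\omega_p(\ball(q;2r))^2\,dq\lesssim\cC(\omega_p,4r).
\]
Summation over dyadic $r$ shows that $\Lambda(\tau)<\infty$ when
$\tau<\tau(\Omega)$. So $\tau(\Omega)\le\tau_\Phi$. The last assertion
follows from Lemma~\ref{l:tau}.
\end{proof}

We now show that the infimum is attained, and that below it there is an
estimate uniform in the domain and the pole. Both facts come from placing
many nearly extremal shapes in one domain, in the spirit of \cite{CJ,Mak}.

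\begin{prop}\label{p:extremal}
There is a bounded simply connected domain $\Omega_*$ with
$\tau(\Omega_*)=\tau_*$. Moreover, if $0<\tau<\tau_*$, then for every bounded
simply connected $\Omega$ and every $p\in\Omega$,
\begin{equation}\label{e:uniform}
I_\tau\big(|\cdot-p|^\tau\,\omega_p\big)\lesssim d(p)^\tau.
\end{equation}
\end{prop}
\begin{proof}
Let $\Sigma$ be the class of maps
$\Psi(\zeta)=\zeta+\sum_{k\ge1}b_k\zeta^{-k}$ that are holomorphic and
univalent in a neighbourhood of $\{|\zeta|\ge1\}$. The area theorem gives
$|b_k|\le1$, so $|\Psi(\zeta)-\zeta|\le1$ when $|\zeta|\ge2$. Consequently,
\begin{equation}\label{e:size}
\CC\smallsetminus\Psi(\{|\zeta|>\rho\})\subseteq\{|y|\le\rho+1\}
\qquad(\rho\ge2).
\end{equation}
Writing $\Psi_\#$ for the image of a measure, set
\[
\mathcal M(\tau)=\sup_{\Psi\in\Sigma}I_\tau(\Psi_\#\sigma),\qquad
\tau_0=\sup\{\tau\ge0:\mathcal M(\tau)<\infty\}.
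\]
By \eqref{e:size}, $\mathcal M$ is finite on $[0,\tau_0[$. The identity map
shows that $\tau_0\le1$.

Let $0<\tau<\tau_0$, and let $\Phi\colon\DD\to\Omega$ be conformal with
$\Phi(0)=p$. Add a constant to $\Phi'(0)/(\Phi(1/\zeta)-p)$ so that its
expansion at infinity has no constant term, and call the result $\Psi$. Then
$\Psi(\rho\,\cdot)/\rho\in\Sigma$ for all $\rho>1$. Letting $\rho\downarrow1$
and using Fatou's lemma and Fact~\ref{f:hm}\ref{f:hm:i}, we find
\[
\iint\Big(\frac{|y-p|\,|y'-p|}{|y-y'|}\Big)^\tau d\omega_p(y)\,d\omega_p(y')
\le\mathcal M(\tau)|\Phi'(0)|^\tau\lesssim d(p)^\tau.
\]
This is \eqref{e:uniform} for $\tau<\tau_0$. Since $|y-p|\ge d(p)$ on
$\pt\Omega$, it implies $\tau(\Omega)\ge\tau_0$, and so $\tau_*\ge\tau_0$. It
now suffices to construct $\Omega_*$ with $\tau(\Omega_*)\le\tau_0$.

For $\Psi\in\Sigma$, let $t_\Psi$ be the first $t>1$ with $\re\Psi(t)=10$,
and set
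\[
L_\Psi=\big(\CC\smallsetminus\Psi(\{|\zeta|>1\})\big)\cup\Psi([1,t_\Psi]),
\qquad U=\{1<|\zeta|<8\}\smallsetminus[1,8].
\]
Then $L_\Psi$ is a continuum in the rectangle $[-3,10]\times[-3,3]$ that
meets its right side. The domain $\Psi(U)$ lies in $\{|y|\le9\}$ and misses
$L_\Psi$, and $|\Psi(-6)+6|\le1$. For $j\ge1$, set
\[
T_j(y)=2^{-j}\Big(\mathrm i+\frac{y-10}{100}\Big).
\]
The squares $T_j([-10,10]^2)$ are disjoint, lie along the right side of
$S={]{-1},0[}\times{]0,1[}$, and accumulate only at $0$. Given
$\Psi_1,\Psi_2,\ldots$ in $\Sigma$, the set
$S\smallsetminus\bigcup_jT_j(L_{\Psi_j})$ is open and has connected
complement. Its component $\Omega_*$ containing $p=(-1+\mathrm i)/2$ is
therefore simply connected.

The domain $S\smallsetminus\bigcup_jT_j([-3,10]\times[-3,3])$ does not depend
on the maps $\Psi_j$. It lies in $\Omega_*$, and it contains $p$ and the
closed discs $T_j(\{|y+6|\le1\})$. By Harnack's inequality in this domain,
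the harmonic measures of $\Omega_*$ satisfy
\[
\omega_p\ge c_j\omega_{p_j},\qquad p_j=T_j(\Psi_j(-6)),
\]
with $c_j>0$ independent of the whole sequence $(\Psi_k)$. Let $\sigma_-$ be
the restriction of $\sigma$ to the left half of $\pt\DD$. The harmonic
measure of $U$ at $-6$ is at least $c_0\sigma_-$, for an absolute constant
$c_0>0$. The map $T_j\circ\Psi_j$ sends $U$ into $\Omega_*$ and this
half-circle into $\pt\Omega_*$. Conformal invariance and monotonicity in the
domain give $\omega_{p_j}\ge c_0(T_j\circ\Psi_j)_\#\sigma_-$. Since $T_j$
shrinks distances,
\begin{equation}\label{e:copy}
(\forall\tau>0)\quad
I_\tau(\omega_p)\ge(c_0c_j)^2I_\tau\big((\Psi_j)_\#\sigma_-\big).
\end{equation}

For $0<\tau<2$ the kernel $|y-y'|^{-\tau}$ is positive definite, so
$I_\tau(\mu+\nu)\le2I_\tau(\mu)+2I_\tau(\nu)$. Replacing $\Psi$ by
$-\Psi(-\,\cdot)$ exchanges the energies of the two half-circles. Hence
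$\sup_{\Psi\in\Sigma}I_\tau(\Psi_\#\sigma_-)=\infty$ for $\tau_0<\tau<2$.
Choose $\Psi_j$ so that the right side of \eqref{e:copy} is at least $j$ for
$\tau=\tau_0+2^{-j}$. As $\Omega_*$ is bounded, it follows that
$I_\tau(\omega_p)=\infty$ for every $\tau>\tau_0$. By
Lemma~\ref{l:energy}\ref{l:energy:ii}, $\tau(\Omega_*)\le\tau_0$.
\end{proof}

The weight in \eqref{e:uniform} allows us to treat right-hand sides whose
support reaches the boundary.

\begin{cor}\label{c:allf}
Let $0<\tau<\tau_*$. Then $\cC(\omega_{|f|},r)\lesssim r^\tau\norm f^2$ for
all $f\in X$ and $r>0$.
\end{cor}
\begin{proof}
We may assume that $f\ge0$. The total mass of $\omega_f$ is
$\lesssim\norm f$, so we may also assume that $r\le1$. Set
$\mu_p=|\cdot-p|^\tau\omega_p$. By \eqref{e:uniform} and
Lemma~\ref{l:energy}, $\sum_{S\in\mathcal S_r}\mu_p(S)^2\lesssim r^\tau$. For
each $S\in\mathcal S_r$,
\[
\omega_f(S)\le\int_{3S}f+
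\int_{\Omega\smallsetminus3S}\frac{f(p)\,\mu_p(S)}{\dist(p,S)^\tau}\,dp.
\]
Outside $3S$, the distance to $S$ is comparable to the distance to its
centre. Since $\tau<1$, we get
$\int_{\Omega\smallsetminus3S}\dist(p,S)^{-2\tau}dp\lesssim1$. By
Cauchy-Schwarz,
\[
\omega_f(S)^2\lesssim r^2\int_{3S}f^2+\int_\Omega f(p)^2\mu_p(S)^2\,dp.
\]
Sum over $S$ and apply Lemma~\ref{l:energy}\ref{l:energy:i}.
\end{proof}

\section{The Douglas-Rachford algorithm in the simply connected case}
\label{s:main}

Let $(x_n)$ be given by \eqref{e:DR}, and let $u$ solve \eqref{e:poisson}. We
first characterize, on each individual domain, the exponents below $1/2$.

\begin{thm}\label{t:each}
Let $\Omega$ be bounded and simply connected, let $z_0\in X$, let
$0\le f\in X$, and let $0<\tau<1$. Then the following are equivalent:
\begin{enumerate}
\item\label{t:each:i} $\innp{f,x_n-u}=O(n^{-\tau/2})$.
\item\label{t:each:ii} $\cC(\omega_f,r)=O(r^\tau)$.
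\end{enumerate}
If $f\ne0$ vanishes outside a compact set $D\subseteq\Omega$, and
$p\in\Omega$, then they are also equivalent to each of:
\begin{enumerate}[start=3]
\item\label{t:each:iii} $\cC(\omega_p,r)=O(r^\tau)$.
\item\label{t:each:iv} $\norm{x_n-u}_{L^2(D)}=O(n^{-\tau/2})$.
\end{enumerate}
\end{thm}
\begin{proof}
``\ref{t:each:i}$\Rightarrow$\ref{t:each:ii}'': Use
Corollary~\ref{c:rates}\ref{c:rates:ii} and
Theorem~\ref{t:dual}\ref{t:dual:ii}.
``\ref{t:each:ii}$\Rightarrow$\ref{t:each:i}'': Use
Theorem~\ref{t:dual}\ref{t:dual:i} and
Corollary~\ref{c:rates}\ref{c:rates:i} with $g=f$.
``\ref{t:each:ii}$\Rightarrow$\ref{t:each:iii}'': By Harnack's inequality,
$\omega_f$ dominates a positive multiple of $\omega_p$. This step needs only
$f\ge0$ and $f\ne0$.
``\ref{t:each:iii}$\Rightarrow$\ref{t:each:iv}'': Harnack's inequality gives
$c$ such that $\omega_{|g|}\le c\norm g\,\omega_p$ for all $g\in X$ vanishing
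outside $D$. By Theorem~\ref{t:dual}\ref{t:dual:i},
$E_g(s)=O(s^{\tau/2})\norm g^2$ uniformly in these $g$. Take the supremum
over those of norm $1$ in Corollary~\ref{c:rates}\ref{c:rates:i}.
``\ref{t:each:iv}$\Rightarrow$\ref{t:each:i}'': Use Cauchy-Schwarz.
\end{proof}

\begin{thm}[the worst-case exponent]\label{t:main}
Let $\tau_*$ be given by \eqref{e:taustar}, so that $0.356<\tau_*/2<0.469$.
Then:
\begin{enumerate}
\item\label{t:main:i} For $0<\theta<\tau_*/2$ and $R>0$, there is
$c=c(\theta,R)$ such that, on every simply connected domain of diameter at
most $R$, for all $f,z_0\in X$ and all $n\ge1$,
\[
\norm{x_n-u}\le c\big(n^{-\theta}\norm f+n^{-1/2}\norm{z_0}\big).
\]
\item\label{t:main:ii} On the bounded simply connected domain $\Omega_*$, for
every $z_0\in X$, every nonzero $f\ge0$ in $X$, and every $\theta>\tau_*/2$,
\[
\limsup_{n\to\infty}n^\theta\norm{x_n-u}=\infty.
\]
\end{enumerate}
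\end{thm}
\begin{proof}
\ref{t:main:i}: Corollary~\ref{c:allf} and
Theorem~\ref{t:dual}\ref{t:dual:i}, with $\tau=2\theta$, give
$E_g(1/n)\lesssim n^{-\theta}\norm g^2$ for every $g\in X$. Apply
Corollary~\ref{c:rates}\ref{c:rates:i}.

\ref{t:main:ii}: Suppose that $\norm{x_n-u}=O(n^{-\theta})$. Since
$\tau_*<1$, we can choose $\tau$ with $\tau_*<\tau<\min\{1,2\theta\}$. The
implications
\ref{t:each:i}$\Rightarrow$\ref{t:each:ii}$\Rightarrow$\ref{t:each:iii} of
Theorem~\ref{t:each} were proved without using compact support. They give
$\tau(\Omega_*)\ge\tau$, contrary to Proposition~\ref{p:extremal}.
\end{proof}

\begin{rem}\
\begin{enumerate}
\item A fixed step size $\gamma>0$ replaces $(A,B,f)$ by
$(\gamma A,\gamma B,\gamma f)$, which amounts to dilating $\Omega$. Both
theorems therefore hold for every $\gamma$, with the same $\Omega_*$ and with
constants depending on $\gamma$.
\item If $Ax+Bx=f$ is solvable, then $x=u$ and $\Gamma^*Au=\bh_f$, so
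$E_f(s)=O(s)$ by \eqref{e:e}. In view of
Theorem~\ref{t:dual}\ref{t:dual:ii}, the solvability hypothesis of
\cite[Theorem~5.1]{BLM} fails on $\Omega_*$ for every nonzero $f\ge0$.
\item Sharper estimates of $\beta_*$ transfer to the algorithm through
\eqref{e:taustar}, and conversely. For comparison, the formula
$\beta_*(t)=t^2/4$, $|t|\le2$, proposed by Kraetzer \cite{Kr} on numerical
grounds, would give $\tau_*/2=\sqrt2-1$. We neither use nor assert that
formula.
\end{enumerate}
\end{rem}

\section{Examples}\label{s:ex}

Proposition~\ref{p:moduli} also yields exponents from $1/2$ upwards, which
Theorem~\ref{t:each} does not cover. Integration by parts along chords gives
\begin{equation}\label{e:K}
(\forall q\in H^1(\Omega))\quad m_j(r)\le\norm{\pt_ju-q}+r\norm{\pt_jq}.
\end{equation}

\begin{example}[convex and Lipschitz domains]
Suppose that $z_0=0$. If $\Omega$ is convex, then $\norm{x_n-u}=O(n^{-1})$.
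If $\Omega$ is a simply connected Lipschitz domain, then
$\norm{x_n-u}=O(n^{-1/2})$. Both estimates are uniform for $\norm f\le1$.
\end{example}
\begin{proof}
The map $f\mapsto u$ is bounded from $X$ into $H^2(\Omega)$ in the first case
\cite[Chapter~3]{Gr}, and into $H^{3/2}(\Omega)$ in the second \cite{JK}. By
\eqref{e:K} and real interpolation between $L^2(\Omega)$ and $H^1(\Omega)$,
we have $m_j(r)=O(r)$ and $m_j(r)=O(r^{1/2})$, respectively, uniformly for
$\norm f\le1$. Apply Proposition~\ref{p:moduli} and
Corollary~\ref{c:rates}\ref{c:rates:i}.
\end{proof}

Now let $\Omega$ be the interior of a simple polygon with re-entrant angles
$\vartheta_1\ge\cdots\ge\vartheta_l$ in $]\pi,2\pi[$, where $l\ge1$. In polar
coordinates $(\rho,t)$ at the $i$th of these corners, set
$v_i=\rho^{\pi/\vartheta_i}\sin(\pi t/\vartheta_i)$. Let $\chi_i(\rho)$ be a
smooth cutoff with small support that equals $1$ near the corner. By
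\cite[Chapter~4]{Gr},
\begin{equation}\label{e:corner}
u=u^{\mathrm{reg}}+\sum_{i=1}^lc_i(f)\chi_iv_i,
\end{equation}
where $u^{\mathrm{reg}}\in H^2(\Omega)$ and $c_i(f)\in\RR$ depend linearly
and continuously on $f\in X$.

\begin{example}[nonconvex polygons]\label{ex:polygon}
Suppose that $z_0=0$, and set $\lambda=\pi/\vartheta_1$. Then
$\norm{x_n-u}=O(n^{-\lambda})$, uniformly for $\norm f\le1$. If $c_1(f)\ne0$,
as is the case for $f=-\Delta(\chi_1v_1)$, then
$\liminf n^\lambda\norm{x_n-u}>0$. In particular, the sharp rate on an
L-shaped domain is $n^{-2/3}$.
\end{example}
\begin{proof}
For small $r$, use \eqref{e:K} with
$q=\pt_j\big(u-\sum_ic_i(f)\chi_i(\rho/r)v_i\big)$. Since $v_i$ is
homogeneous of degree $\pi/\vartheta_i\in[\lambda,1[$, both terms in
\eqref{e:K} are $O(r^\lambda)$, uniformly for $\norm f\le1$. Hence
$E_f(s)=O(s^\lambda)$ uniformly, and Corollary~\ref{c:rates}\ref{c:rates:i}
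gives the upper bound.

For the lower bound, place the first corner at $0$. The function $v_1$ is the
imaginary part of a multiple of $y^\lambda$, so $\pt_1^2v_1\not\equiv0$.
Choose a smooth $\eta$ with compact support in the open sector such that
$\kappa=\int\eta\,\pt_1^2v_1\ne0$. For small $r$, the function
$\vp=\eta(\cdot/r)$ lies in $V_1$, and $\norm\vp_{1,r}$ does not depend on
$r$. By \eqref{e:corner},
\[
\innp{\pt_1u,\pt_1\vp}=-c_1(f)\kappa r^\lambda+O(r).
\]
Thus $\liminf_{s\downarrow0}s^{-\lambda}E_f(s)>0$ by
Proposition~\ref{p:moduli}, and Corollary~\ref{c:rates}\ref{c:rates:iii}
applies.
\end{proof}

On a general bounded domain, even convergence to the solution of
\eqref{e:poisson} can fail.

\begin{example}[a wrong limit]
Let $C\subseteq[0,1]$ be the middle-thirds Cantor set, let
$\Omega={]{-2},2[}^2\smallsetminus(C\times\{0\})$, and let $f=1$. Then
$(x_n)$ converges, but its limit does not belong to $H_0^1(\Omega)$.
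\end{example}
\begin{proof}
Almost every horizontal line and almost every vertical line misses
$C\times\{0\}$. Hence $A$ and $B$ are the operators of the full square. By
Theorem~\ref{t:compare} and Lemma~\ref{l:merge}, the limit is the solution on
the square, which is continuous and positive on $C\times\{0\}$. This set has
positive logarithmic capacity, whereas functions in $H_0^1(\Omega)$ vanish on
it quasi-everywhere.
\end{proof}

\section*{Appendix}

We show that the lower bounds also constrain the finite difference algorithm
of \cite{DR} when its step size is kept fixed as the mesh is refined. Let
$\Omega$ be simply connected and let $\delta>0$. Call a point of
$\delta\mathbb Z^2$ a \emph{node} if the closed square of side $2\delta$
centred there lies in $\Omega$. Let $X_\delta\subseteq X$ consist of the
functions that are constant on the squares of side $\delta$ centred at the
nodes and vanish elsewhere. With $\mathrm e_1,\mathrm e_2$ the standard unit
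vectors, set
\[
Q_{j,\delta}(\vp)=\delta^{-2}
\norm{\vp(\cdot+\delta\mathrm e_j)-\vp}_{L^2(\RR^2)}^2
\quad(\vp\in X_\delta),
\]
and set $Q_{j,\delta}=+\infty$ on $X\smallsetminus X_\delta$. The associated
operators $A_\delta$ and $B_\delta$ on $X_\delta$ are the horizontal and
vertical parts of the negative five-point Laplacian. Let $f_\delta$ be the
projection of $f$ onto $X_\delta$, let
$u^\delta=(A_\delta+B_\delta)^{-1}f_\delta$, and let $(x_n^\delta)$ be the
shadow sequence for these data. We claim that, if both algorithms start at
$0$, then
\begin{equation}\label{e:mesh}
(\forall n\ge0)\quad
\liminf_{\delta\downarrow0}\norm{x_n^\delta-u^\delta}\ge\norm{x_n-u}.
\end{equation}

First, $C_c^\infty(\Omega)$ is dense in $V_j$. Indeed, a function in its
orthogonal complement satisfies $\pt_j^2\vp=0$ in $\Omega$. It is then affine
on the chords of almost every line in direction $\mathrm e_j$, and so it
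vanishes.

Next, let $P_{j,\delta}$ be the centred moving average of width $\delta$ in
direction $\mathrm e_j$. For $\vp\in X_\delta$, we have
$P_{j,\delta}\vp\in V_j$ and $P_{1,\delta}P_{2,\delta}\vp\in H_0^1(\Omega)$,
with
\[
\norm{\pt_jP_{j,\delta}\vp}^2=Q_{j,\delta}(\vp),\qquad
\norm{\nabla P_{1,\delta}P_{2,\delta}\vp}^2
\le Q_{1,\delta}(\vp)+Q_{2,\delta}(\vp).
\]
These averages do not change weak limits as $\delta\downarrow0$, which gives
the lower limit condition for Mosco convergence. Sampling functions in
$C_c^\infty(\Omega)$ and using density gives recovery sequences. Thus
$Q_{j,\delta}$ converges in the sense of Mosco to $\norm{\pt_j\cdot}^2$ on
$V_j$, and $Q_{1,\delta}+Q_{2,\delta}$ converges to $\norm{\nabla\cdot}^2$ on
$H_0^1(\Omega)$.

Mosco convergence implies strong convergence of the resolvents \cite{Mo}, so
$x_n^\delta\to x_n$ for each $n$. The discrete Poincar\'e inequality shows
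that $(u^\delta)$ is bounded, and each of its weak cluster points minimizes
$\norm{\nabla\cdot}^2-2\innp{f,\cdot}$ on $H_0^1(\Omega)$. Hence
$u^\delta\rightharpoonup u$, and \eqref{e:mesh} follows.

On each grid, convergence is linear by \cite[Theorem~5.1]{BLM}. However, by
\eqref{e:mesh}, an estimate $\norm{x_n^\delta-u^\delta}\le cn^{-\theta}$ with
$c$ independent of $\delta$ requires $\theta\le\tau_*/2$ for the data of
Theorem~\ref{t:main}\ref{t:main:ii}. It requires $\theta\le\pi/\vartheta_1$
in Example~\ref{ex:polygon} when $c_1(f)\ne0$.

\end{document}
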